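# The Limits of Recycling: Exact Minimax Accuracy of Distributed Algorithms per Data Reading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycled ADMM (R-ADMM) reduces privacy loss by computing every second update from earlier results instead of the data. We determine how far this idea can be taken for Lipschitz convex objectives. The nodes read their data on a fixed schedule, and may recycle, communicate and randomize without limit. For every synchronous schedule of exact (ADMM-type) and linearized rounds we find the minimax error, including its constant. With $K$ exact and $T$ linearized rounds in the best order, it is $LR/(2K+\sqrt{T+1})$. When nodes perform exact updates one at a time, in any given order, the minimax error is $LR$ divided by the length of a shortest path that touches the facets of a simplex in that order. It follows that round-robin is asymptotically the best fixed schedule. On two nodes, we show that R-ADMM with averaging improves on ADMM by a factor $\sqrt2$ per reading. A further factor $\sqrt2$ is attainable synchronously, and $2\sqrt2$ by taking turns. Neither factor can be exceeded.

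## I. Introduction

In distributed learning, $N$ nodes minimize an average of convex objectives, each of which depends on one node's sensitive data. Differentially private versions of the alternating direction method of multipliers (ADMM) perturb every update that reads the data and add up the resulting privacy losses [1]–[3]. The number of readings is therefore the resource to be saved.

Zhang, Khalili and Liu [1] observed that some updates need no reading. Their R-ADMM alternates an exact ADMM update with a linearized update that reuses the previous gradient, so that half of the iterations incur no privacy loss. This raises three questions. Can more extensive recycling extract more from each reading? How much is lost by using a recycled gradient instead of a fresh one? Does the order of the readings matter?

The gain from R-ADMM is a constant factor, so these questions require exact constants. The order of the error is known. Averaged ADMM and related splittings have error $O(1/K)$ after $K$ iterations [4], [5]. Lower bounds of this order are due to Arjevani and Shamir [6] and to Woodworth and Srebro [7]. Exact minimax values are known for other problems: subgradient methods, where the value is $LR/\sqrt{T+1}$ [8], fixed-point residuals [9], and composite problems with one smooth and one proximal term [10]. There are also sharp analyses of particular splitting methods, e.g., [11]. To our knowledge, the exact minimax objective error of proximal splitting was unknown even for two Lipschitz functions, as was the tradeoff between exact and linearized updates.

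In this study we give algorithms and lower bounds that coincide. In each case the minimax error is $LR/\tau$, where $L$ is the Lipschitz constant and $R$ bounds the norm of the reference solution.

For synchronous rounds, $\tau$ is computed backward from the last round, starting at $1$. An exact round maps $\tau$ to $\tau+2$, a linearized round maps it to $\sqrt{\tau^2+1}$, and recycling leaves it unchanged. The result of [8] is the case with no exact rounds.

For nodes that take turns, $\tau$ is the length of a shortest path in a simplex. With $K$ readings per node, the best order gives
$$\tau=\frac{2\sqrt3\,K}{\sqrt{1-N^{-2}}}$$
up to an additive $\sqrt3$, and round-robin achieves this.

Section II presents the model and Section III the algorithms. Sections IV and V give the convergence analysis and the matching lower bounds. Section VI identifies the best schedules. Section VII discusses the consequences and Section VIII concludes.

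## II. Preliminaries

### A. Problem Formulation

A connected network has $N\ge2$ nodes, and node $i$ holds an objective $O_i(f)=O(f,D_i)$ on a Hilbert space $\mathcal H$.

***Assumption 1:*** Each $O_i$ is convex and $L_i$-Lipschitz, with $\frac1N\sum_iL_i^2\le L^2$. The algorithm is given $L$ but not the individual $L_i$.

Let $F=\frac1N\sum_iO_i$. For a given radius $R$, the *error* of an output $\hat f$ is
$$F(\hat f)-\min_{\|f\|\le R}F(f).$$
Replacing $O_i(f)$ by $O_i(Rf)/(LR)$ normalizes the problem to $L=R=1$.

A bar denotes an average over nodes, e.g., $\bar g=\frac1N\sum_ig_i$. On $\mathbb R^N$ we use the inner product $\langle u,v\rangle_N=\frac1N\sum_iu_iv_i$ and its norm $\|\cdot\|_N$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_i$ is the indicator vector of node $i$.

### B. Readings and Schedules

**Definition II.1.** A *reading* of node $i$ with center $z$ and step $h\ge0$ returns $(f,g,O_i(f))$, where
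$$f=z-hg,\qquad g\in\partial O_i(f).$$

For $h>0$ this is the exact update $f=\arg\min_u\{O_i(u)+\|u-z\|^2/(2h)\}$. For $h=0$ it supplies the fresh gradient needed by a linearized update.

**Definition II.2.** A *schedule* is a fixed sequence of $M$ rounds. Round $t$ specifies a set $S_t$ of nodes, each of which makes one reading, and is either *exact* (any $h\ge0$ is allowed) or *linearized* ($h=0$). A schedule is *synchronous* if every $S_t$ contains all nodes. It is *sequential* if every round is exact and has $S_t=\{i_t\}$.

An algorithm chooses each node's center and step as arbitrary measurable functions of a random seed and of all answers from earlier rounds. It chooses its output in the same way. Thus it may make any number of recycled updates and message exchanges between rounds, and the network topology plays no role.

The *minimax error* of a schedule is the infimum over algorithms of the worst-case expected error under Assumption 1, with $\mathcal H=\ell_2$. Finite dimensions are addressed in Theorem V.1.

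### C. ADMM and R-ADMM [1]

Let $\mathscr V_i$ be the set of neighbors of node $i$, and let $V_i=|\mathscr V_i|$. An ADMM iteration with penalty $\eta$ is
$$f_i\leftarrow\arg\min_f\Big\{O_i(f)+2\langle\lambda_i,f\rangle+\eta\sum_{j\in\mathscr V_i}\big\|\tfrac12(f_i+f_j)-f\big\|^2\Big\},$$
$$\lambda_i\leftarrow\lambda_i+\frac\eta2\sum_{j\in\mathscr V_i}(f_i-f_j).$$
This is one exact round, and it delivers some $g_i\in\partial O_i(f_i)$. R-ADMM follows it with the recycled update
$$f_i\leftarrow f_i-\frac{g_i+2\lambda_i+\eta\sum_{j\in\mathscr V_i}(f_i-f_j)}{2\eta V_i+\gamma},\qquad\gamma\ge0.$$
So $2K$ iterations of R-ADMM use $K$ exact synchronous rounds.

Varying the penalties only changes centers and steps. Objective perturbation [12] adds a term $\langle\epsilon,f\rangle$, which shifts the center by $-h\epsilon$. Our model therefore includes all three algorithms of [1].

## III. Algorithms

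Throughout this section $L=R=1$.

### A. Weighted Readings

Both algorithms use the averaging device of Nesterov and Shikhman [13] and Cutkosky [14], applied separately at each node. Node $i$ stores a vector $X_i$ and a weight $W_i$, both initially zero. A *weighted reading* with weight $w>0$ and increment $d=d^\circ-h^\circ g$ has three steps.

1. Set $W_i\leftarrow W_i+w$.
2. Read with center $(X_i+d^\circ)/W_i$ and step $h^\circ/W_i$, obtaining $g$.
3. Set $X_i\leftarrow X_i+d$.

Afterwards $g\in\partial O_i(X_i/W_i)$.

In a *closing step*, each node adds a last weight $w\ge0$ and a last increment $d$ without reading its data. These are chosen so that all $W_i$ equal $\tau$ and all $X_i$ coincide. The output is $\hat f=X_i/\tau$.

### B. Synchronous Schedules

Treat the closing step as a linearized round $M+1$. Set $\tau_{M+2}=0$ and
$$\tau_t=\begin{cases}\tau_{t+1}+2,&\text{round $t$ exact},\\ \sqrt{\tau_{t+1}^2+1},&\text{round $t$ linearized},\end{cases}\qquad\tau=\tau_1.\tag{1}$$

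**Algorithm 1: Optimal synchronous recycling**

> **Initialize:** $x=0$, $y_i=0$ for all $i$, and $\sigma=1$.
>
> **For** $t=1,\dots,M$:
>
> - *Exact round.* Set $w=2\sigma$. Each node makes a weighted reading with $d_i=wx+\frac{w^2}2(y_i-g_i)$. Then set $x\leftarrow x-w\bar g$ and $y_i\leftarrow2(g_i-\bar g)-y_i$.
> - *Linearized round.* Set $w=\sigma/\tau_t$. Each node makes a weighted reading with $d_i=wx+w^2y_i$. Then set $x\leftarrow x-w\bar g$ and $\sigma\leftarrow\sigma\tau_{t+1}/\tau_t$.
>
> **Close** with $w=\sigma$ and $d_i=wx+w^2y_i$.

The update of $(x,y)$ in an exact round is the Peaceman–Rachford reflection [15].

### C. Sequential Schedules

*1) A shortest path.* For an order $i_1,\dots,i_M$ with $M\ge1$, put $v(M+1)=0$ and define
$$\tau=\min\Big\{\sum_{t=1}^M\|v(t)-v(t+1)\|_N:\ \bar v(t)=1,\ v_{i_t}(t)\le0\ \text{ for }t\le M\Big\}.\tag{2}$$
A minimizer can be taken in the simplex $\{v\ge0:\bar v=1\}$. It then touches the facets $i_1,\dots,i_M$ in turn and ends at the origin. Its Lagrange multipliers give the parameters of the algorithm.

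**Lemma III.1.** There are numbers $w_t\ge0$ and $\nu_t$, and vectors $m(t)\in\mathbb R^N$ with $m(0)=0$, such that
$$m(t)-m(t-1)=\nu_t\mathbf 1-w_t\mathbf 1_{i_t},\qquad\|m(t)\|_N\le1,\qquad\sum_{t=1}^M\nu_t=\tau.$$
Moreover, $m(M)\ge0$ and $\|m(M)\|_N=1$.

*Proof.* See Appendix A.

*2) The algorithm.* Add a multiple of $\mathbf 1$ to each $m(t)$ to obtain a vector $n(t)$ with $\|n(t)\|_N=1$, taking $n(M)=m(M)$.

**Algorithm 2: Optimal sequential recycling**

> **Initialize:** $Z_j=0$ for all $j$.
>
> **For** $t=1,\dots,M$:
>
> - Let $\Delta=n(t-1)-n(t)$. Skip the round if $\Delta=0$, which forces $w_t=0$.
> - Node $i_t$ makes a weighted reading with weight $w_t$ and increment $d=w_t\xi$, where
> $$\xi=\frac{2}{N\|\Delta\|_N^2}\Big(\sum_j\Delta_jZ_j-w_tg\Big).$$
> If $w_t=0$, compute $\xi$ without reading.
> - Set $Z_j\leftarrow Z_j-\Delta_j\xi$ for all $j$.
>
> **Close** with weight $m_i(M)$ and increment $Z_i$ at node $i$.

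For the round-robin order, these reflections are closely related to the multi-operator splittings of [16], [17].

## IV. Convergence Analysis

**Theorem IV.1.** Under Assumption 1, in any dimension, Algorithms 1 and 2 have error at most $LR/\tau$, with $\tau$ given by (1) and (2), respectively.

*Proof.* See Appendix B.

For comparison, we compute the constants of ADMM and R-ADMM on the smallest network.

**Theorem IV.2.** Let $N=2$. Run ADMM or R-ADMM from $f_i=\lambda_i=0$, with fixed $\eta$ and $\gamma$, for $K$ readings per node. Output the average of the $2K$ points produced by exact updates. Put $h=1/(2\eta)$, and let $a=1$ for ADMM and $a=1+2\eta/(2\eta+\gamma)$ for R-ADMM. Then the worst-case error $E_K$ satisfies
$$KE_K\le\frac{R^2}{2ah}+\frac{hL^2}{2}=\lim_{K\to\infty}KE_K.$$
The smallest value of this limit is $LR$ for ADMM and $LR/\sqrt2$ for R-ADMM.

*Proof.* See Appendix C.

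## V. Lower Bound Analysis

Our hard objectives are smoothed maxima of affine pieces, which are revealed one at a time as in Nemirovski's construction [18]. The difficulty is that an exact update with a large step could expose many pieces at once. Condition (ii) below prevents this for every step size.

**Lemma V.1.** Let $L=R=1$, and let $S_{M+1}$ contain all nodes. Take mutually orthogonal spaces $B_1,\dots,B_{M+1}$ of dimension at most three. Take vectors $u_{i,t}\in B_t$ for all $i$ and $t\le M$, and vectors $a_{i,t}\in B_t$ for $i\in S_t$. For $i\in S_t$, put
$$p_{i,t}=\sum_{s<t}u_{i,s}+a_{i,t}.$$
Suppose that:

- (i) $\sum_iu_{i,t}=0$ for every $t\le M$.
- (ii) $\langle a_{i,t},u_{i,t}-a_{i,t}\rangle=0$ whenever round $t\le M$ is exact and $i\in S_t$.
- (iii) There are numbers $L_i,b_i$ and a vector $f^*\in\bigoplus_tB_t$, with $\frac1N\sum_iL_i^2\le1$ and $\|f^*\|\le1$, such that $\|p_{i,t}\|\le L_i$ and $\langle p_{i,t},f^*\rangle\le-b_i$ whenever $i\in S_t$.

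Then the minimax error of the schedule is at least $\bar b$.

*Proof.* See Appendix D.

**Theorem V.1 [Exact Minimax Error].** For every $N\ge2$, the minimax error of every synchronous or sequential schedule equals
$$LR/\tau,$$
with $\tau$ given by (1) or (2), respectively.

The lower bound holds even for objectives that have Lipschitz gradients and a common minimizer of norm at most $R$. For synchronous schedules it holds with all $L_i=L$. For deterministic algorithms it holds in $\mathbb R^d$ whenever $d\ge(N+3)(M+1)$.

*Proof.* See Appendix E.

In particular, the hard instances satisfy Assumptions 1–3 of [1].

## VI. The Best Schedules

### A. Exact versus Linearized Rounds

**Theorem VI.1.** A synchronous schedule with $K$ exact and $T$ linearized rounds satisfies
$$\sqrt{(2K+1)^2+T}\ \le\ \tau\ \le\ 2K+\sqrt{T+1}.$$
The upper value is attained when the exact rounds come first, and the lower value when they come last. If each of $K\ge1$ exact rounds is followed by one linearized round, then
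$$\tau\le2K+\tfrac32+\tfrac14\ln(2K).$$

*Proof.* See Appendix F.

The last statement supports the design of R-ADMM. Replacing each recycled gradient by a fresh one doubles the number of readings, yet it raises $\tau$ above $2K+1$ by only a logarithmic term. More generally, linearized rounds do not affect the leading constant until there are on the order of $K^2$ of them.

### B. The Order of the Nodes

**Theorem VI.2.** Let $c=\sqrt{12/(N^2-1)}$. Every sequential schedule of length $M$ has $\tau\le cM+\frac76$. The round-robin order $1,\dots,N,1,\dots,N,\dots$ has $\tau\ge cM-\sqrt3$.

Consequently, every schedule with at most $NK$ readings in total has minimax error at least
$$\frac{LR}{2\sqrt3\,K/\sqrt{1-N^{-2}}+7/6}.$$
Round-robin attains this bound up to a factor $1+O(1/K)$, uniformly in $N$.

*Proof.* See Appendix F.

The constant $c$ is the length of one leg of the periodic billiard path whose vertices are the cyclic shifts of $v_j\propto j(N-j)$. Periodic billiards in the regular simplex are studied in [19].

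## VII. Discussion

### A. How Far R-ADMM Can Be Improved

With $K$ readings per node, the results give the following constants.

| Method | $\lim_{K\to\infty}K\cdot\text{error}/(LR)$ |
|---|---|
| ADMM, tuned and averaged, $N=2$ | $1$ |
| R-ADMM, tuned and averaged, $N=2$ | $1/\sqrt2$ |
| Best synchronous algorithm, any $N$ | $1/2$ |
| Best algorithm on a fixed schedule, any $N$ | $\sqrt{1-N^{-2}}/(2\sqrt3)$, which is $1/4$ for $N=2$ |

Equation (6) in Appendix C explains the gap between the second and third rows. With $\gamma=0$, R-ADMM doubles the primal step of ADMM but leaves the dual step unchanged. Algorithm 1 doubles both.

### B. Objective Perturbation

The lower bounds allow randomization, so they apply to every noise distribution. Algorithm 1 also tolerates noise. Suppose that at each reading the node adds $\langle\epsilon,f\rangle$ to its objective and uses $g+\epsilon$ in place of $g$. As in [1], all messages are then post-processing of the perturbed minimizers.

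**Proposition VII.1.** Let the noise vectors be independent, with mean zero and $\mathbb E\|\epsilon\|^2\le s^2$. Run Algorithm 1 for $K$ exact rounds, normalized with $\sqrt{L^2+4Ks^2}$ in place of $L$. Its expected error is at most
$$\frac{R\sqrt{L^2+4Ks^2}}{2K+1}.$$

*Proof.* See Appendix B.

We do not claim that the dependence on $s$ is optimal.

### C. Scope

Our bounds concern the number of readings, which is what the privacy accounting of [1] charges for. They are not lower bounds for all private mechanisms. Faster rates are possible in low dimension, or under quantitative smoothness or strong convexity.

The schedule must also be fixed in advance. Choosing the next node at random can gain a factor of order $\sqrt N$, up to logarithms [7]. The exact constant in that setting remains open.

## VIII. Conclusion

We determined the exact minimax error of distributed Lipschitz convex optimization with unlimited recycling, for all synchronous and all sequential schedules. Recycling a gradient is asymptotically as good as computing a fresh one after each exact update. Exact rounds should come before linearized ones, and round-robin is asymptotically the best fixed order. On two nodes, averaged R-ADMM can be improved by exactly $\sqrt2$ synchronously and by exactly $2\sqrt2$ over all fixed schedules, as the number of readings grows.

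## Appendix A: Proof of Lemma III.1

The objective in (2) is at least $\max_t\|v(t)\|_N$, so the minimum is attained.

The projection of a vector with $\bar v=1$ onto the simplex has the form $(v-\theta\mathbf 1)_+$ with $\theta\ge0$. Projecting every $v(t)$, $t\le M$, therefore preserves feasibility. It does not lengthen the first $M-1$ legs, because projection is nonexpansive. It does not lengthen the last leg either, because it fixes $\mathbf 1$ and $\|v\|_N^2=1+\|v-\mathbf 1\|_N^2$. So take a minimizer in the simplex. It has $v_{i_t}(t)=0$.

The objective is finite and convex and the constraints are affine, so the KKT conditions hold. They give subgradients $m(t)$ of $\|\cdot\|_N$ at $v(t)-v(t+1)$, and multipliers $\nu_t$ and $w_t\ge0$, such that
$$m(t)-m(t-1)=\nu_t\mathbf 1-w_t\mathbf 1_{i_t},\qquad m(0)=0.$$
Subgradients of the norm satisfy $\|m(t)\|_N\le1$, and $m(M)=v(M)/\|v(M)\|_N\ge0$. Summation by parts gives
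$$\tau=\sum_t\langle m(t),v(t)-v(t+1)\rangle_N=\sum_t\langle m(t)-m(t-1),v(t)\rangle_N=\sum_t\nu_t.\qquad∎$$

## Appendix B: Proofs of Theorem IV.1 and Proposition VII.1

Let $L=R=1$ and fix $f^*$ with $\|f^*\|\le1$. For the analysis, attach some $g_i\in\partial O_i(\hat f)$ to the closing step of node $i$.

Suppose a weighted reading or closing step changes $(X,W)$ to $(X',W')$, and let $f'=X'/W'$. By convexity,
$$W\big(O_i(f')-O_i(X/W)\big)\le\langle g,Wf'-X\rangle,$$
$$w\big(O_i(f')-O_i(f^*)\big)\le w\langle g,f'-f^*\rangle.$$
If $W=0$, then $X=0$ and the first inequality is read as $0\le0$. Adding the two shows that $W_i\big(O_i(X_i/W_i)-O_i(f^*)\big)$ increases by at most $\langle g,d-wf^*\rangle$. Provided the closing step gives $W_i=\tau$ and equal $X_i$, we obtain
$$\tau\big(F(\hat f)-F(f^*)\big)\le\frac1N\sum\langle g,d-wf^*\rangle,\tag{3}$$
where the sum runs over all readings and closing steps.

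**Algorithm 1.** Let $\sigma_t$ be the value of $\sigma$ before round $t$, let $w_t$ be the weight of that round, and put $\sigma_{M+2}=0$. Since $\tau_{M+1}=1$, the closing step obeys the formulas of a linearized round.

By (1), every round has $w_t=\sigma_t\tau_t-\sigma_{t+1}\tau_{t+1}$, and every linearized round has $w_t^2=\sigma_t^2-\sigma_{t+1}^2$. Exact rounds leave $\sigma$ unchanged. Hence
$$\sum_{t\le M+1}w_t=\tau,\qquad\sum_{t\le M+1\text{ linearized}}w_t^2=1.$$

Write $g_i^\perp=g_i-\bar g$. We always have $\bar y=0$. We claim that $X_i-\bar X=-\sigma_t^2y_i$ before round $t$. This holds initially. A linearized round adds $w_t^2y_i$ to the left side, and an exact round adds $2\sigma_t^2(y_i-g_i^\perp)$. In both cases the result agrees with the updated $\sigma$ and $y_i$. Since $\sigma_{M+2}=0$, all $X_i$ coincide at the end, so (3) applies.

Define, before round $t$,
$$\Phi_t=\frac12\|x-f^*\|^2+\frac{\sigma_t^2}{2N}\sum_i\|y_i\|^2.$$
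An exact round contributes to the right side of (3) the amount
$$w_t\langle\bar g,x-f^*\rangle-\frac{w_t^2}2\|\bar g\|^2+\frac{2\sigma_t^2}N\sum_i\langle g_i^\perp,y_i-g_i^\perp\rangle=\Phi_t-\Phi_{t+1}.\tag{4}$$
For a linearized round, we use $2\langle g_i^\perp,y_i\rangle\le\|g_i^\perp\|^2+\|y_i\|^2$. Its contribution is
$$w_t\langle\bar g,x-f^*\rangle+\frac{w_t^2}N\sum_i\langle g_i^\perp,y_i\rangle\le\Phi_t-\Phi_{t+1}+\frac{w_t^2}{2N}\sum_i\|g_i\|^2.\tag{5}$$
Since $\frac1N\sum_i\|g_i\|^2\le1$, the total is at most $\Phi_1+\frac12\le1$.

**Algorithm 2.** By Lemma III.1, $m_i(M)+\sum_{t:i_t=i}w_t=\tau$, so every final weight is $\tau$. In each round $\Delta-w_t\mathbf 1_{i_t}$ is a multiple of $\mathbf 1$. Hence $X_j+Z_j$ remains independent of $j$, the closing step makes all $X_j$ equal, and (3) applies.

Define, after round $t$,
$$\Phi_t=\frac1{2N}\sum_j\|Z_j-n_j(t)f^*\|^2.$$
Round $t$ subtracts $\Delta_j(\xi-f^*)$ from the $j$th vector in this sum. With $Z_j$ denoting the values before the round,
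$$\Phi_{t-1}-\Phi_t=\Big\langle\xi-f^*,\ \frac1N\sum_j\Delta_jZ_j-\frac{\|\Delta\|_N^2}2\xi-\frac{\langle\Delta,n(t-1)+n(t)\rangle_N}2f^*\Big\rangle.$$
The last coefficient vanishes because $n(t-1)$ and $n(t)$ are unit vectors. By the definition of $\xi$, what remains is $\frac{w_t}N\langle g,\xi-f^*\rangle$. This is the contribution of round $t$ to (3).

The closing step contributes
$$\frac1N\sum_i\langle g_i,Z_i-n_i(M)f^*\rangle\le\frac12+\Phi_M.$$
The total is at most $\frac12+\Phi_0\le1$. This proves Theorem IV.1. ∎

**Noise.** Normalize so that $R=1$ and $L^2+4Ks^2=1$. Then $\sigma=1$, and each exact round has $w=2$. Inequality (3) holds with the true subgradients $g$, while (4) holds with $\tilde g=g+\epsilon$.

For each reading, the difference is $-\langle\epsilon,d-wf^*\rangle$, where $d=d^\circ-2\tilde g$ and $d^\circ$ is determined by the past. Given the past, $\tilde g$ is a 1-Lipschitz function of $\epsilon$, because proximal maps are nonexpansive. The difference therefore has conditional mean
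$$2\,\mathbb E\langle\epsilon,\tilde g(\epsilon)-\tilde g(0)\rangle\le2s^2.$$
Using (5) for the closing step, the expectation of the right side of (3) is at most $\frac12+\frac12L^2+2Ks^2=1$. Here $\tau=2K+1$. ∎

## Appendix C: Proof of Theorem IV.2

Let $x_k=\bar f$ and $y_{i,k}=-2\lambda_i$ just before the $k$th exact update. Let $f_{i,k}$ and $g_{i,k}$ be the results of that update. For $N=2$, the iterations of Section II-C become
$$f_{i,k}=x_k+h(y_{i,k}-g_{i,k}),\qquad x_{k+1}=x_k-ah\bar g_k,\qquad y_{i,k+1}=g_{i,k}-\bar g_k.\tag{6}$$

**Upper bound.** Take $\hat g_i\in\partial O_i(\hat f)$, and let $y_i^*$ be $\hat g_i$ minus its average over the nodes. By convexity,
$$O_i(\hat f)-O_i(f^*)\le\langle g_{i,k},f_{i,k}-f^*\rangle-\langle\hat g_i,f_{i,k}-\hat f\rangle.$$
Average over $i$ and sum over $k$. Since $\hat f$ is the average of the $f_{i,k}$, (6) shows that $K(F(\hat f)-F(f^*))$ is at most
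$$\sum_k\langle\bar g_k,x_k-h\bar g_k-f^*\rangle+\frac h2\sum_{k,i}\langle y_{i,k+1}-y_i^*,\ y_{i,k}-y_{i,k+1}\rangle.$$
As $a\le2$, the $k$th term of the first sum is at most
$$\frac{\|x_k-f^*\|^2-\|x_{k+1}-f^*\|^2}{2ah}.$$
Each inner product in the second sum is at most $\frac12\big(\|y_{i,k}-y_i^*\|^2-\|y_{i,k+1}-y_i^*\|^2\big)$. Both sums telescope, and $\frac12\sum_i\|y_i^*\|^2\le L^2$. This gives the stated bound.

**Tightness.** Fix $0<\ell<L'<L$, and define $b$ by
$$\ell+b=\frac\ell2+\frac{R^2}{2ah^2\ell}.$$
For a small $\theta>0$, give the two nodes the objectives
$$O_\pm(s,r)=L'\,|\theta(R-s)\pm r|+\theta b(R-s),\qquad(s,r)\in\mathbb R^2.$$
Starting from $P_1=R$ and $q_0=0$, define
$$p_k=P_k-h\theta(q_k+b),\qquad q_k=q_{k-1}+\frac{\theta p_k}h,\qquad P_{k+1}=P_k-ah\theta(q_k+b).$$
As long as $|q_k|\le L'$, the solution of (6) is
$$x_k=(R-P_k,0),\qquad f_{\pm,k}=(R-p_k,\mp\theta p_k),\qquad g_{\pm,k}=(-\theta(q_k+b),\pm q_k).$$
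Indeed, $f_{\pm,k}$ lies on the kink of $O_\pm$, where $g_{\pm,k}$ is a subgradient.

The recursion is a consistent one-step discretization, with step $\theta$, of the linear system
$$P'=-ah(q+b),\qquad q'=P/h,\qquad(P,q)(0)=(R,0).$$
This system moves along the ellipse $P^2+ah^2(q+b)^2=R^2+ah^2b^2$. Let $t^*$ be the first zero of $P$. On $[0,t^*]$ the function $q$ increases, and our choice of $b$ gives $q(t^*)=\ell$.

Take $\theta=t^*/K$. As $K\to\infty$, the discretization converges uniformly on $[0,t^*]$. Thus $q_K\to\ell$, and for large $K$ we have $|q_k|\le L'$ for all $k\le K$ and both objectives are $L$-Lipschitz.

The output is $\hat f=(R-hq_K/(\theta K),0)$. Therefore
$$K\big(F(\hat f)-F(R,0)\big)=(L'+b)hq_K\ \longrightarrow\ (L'+b)h\ell\ \ge\ \frac{h\ell^2}2+\frac{R^2}{2ah}.$$
Let $\ell\to L$ to obtain the limit. For given $a$, its minimum over $h$ is $LR/\sqrt a$. For R-ADMM the largest value of $a$ is $2$, attained at $\gamma=0$. ∎

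## Appendix D: Proof of Lemma V.1

**The instance.** Fix a small $\kappa>0$ and put $\delta=2\kappa\big(N+\sqrt{N(M+1)}\big)$. Define
$$\varphi_i^t(f)=\max\Big\{-b_i,\ \max_{s\le t:\,i\in S_s}\big(\langle p_{i,s},f\rangle-s\delta\big)\Big\},\qquad\varphi_i=\varphi_i^{M+1}.$$
Let $O_i$ be the Moreau envelope
$$O_i(f)=\min_q\Big\{\varphi_i(q)+\frac{\|f-q\|^2}{2\kappa}\Big\}.$$
It is convex and $L_i$-Lipschitz, has a Lipschitz gradient, and satisfies $\varphi_i-\kappa L_i^2/2\le O_i\le\varphi_i$. Also $O_i\ge-b_i$. By (iii), $f^*$ minimizes every $O_i$, and $F(f^*)=-\bar b$.

Given a center $z$ and a step $h$, there is a unique pair $(q,g)$ with
$$q=z-(h+\kappa)g,\qquad g\in\partial\varphi_i(q).\tag{7}$$
The answer to the reading of $O_i$ is then $\big(z-hg,\ g,\ \varphi_i(q)+\kappa\|g\|^2/2\big)$.

**Placing the spaces.** Consider the *truncated run*, in which round $t$ is answered using $\varphi_i^t$ in place of $\varphi_i$. Regard the output as a center of round $M+1$. In this run, the centers of rounds $1,\dots,t$ depend only on the seed and on the placement of $B_1,\dots,B_{t-1}$ in $\mathcal H$. We may therefore place the spaces in order.

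The coordinates of an $\ell_2$-valued random vector tend to zero almost surely, and hence in probability. Place $B_t$ on unused coordinates with sufficiently large indices. Then, with probability at least $1-\kappa/(M+1)$, all centers of rounds $1,\dots,t$ have projections of norm at most $\kappa$ onto $B_t$. The placement does not depend on the realized seed. Let $\mathcal G$ be the intersection of these $M+1$ events, so that $\Pr(\mathcal G)\ge1-\kappa$.

For a deterministic algorithm, we can instead place $B_t$ orthogonally to these centers and to the earlier spaces. This needs at most $3(M+1)+NM+1\le(N+3)(M+1)$ dimensions, and $\mathcal G$ then always holds.

**The truncated run is the true run on $\mathcal G$.** Consider a reading of node $i$ in round $t$, and let $(q,g)$ solve (7) for $\varphi_i^t$. Then $g$ is a convex combination of $0$ and the $p_{i,s}$ with $s\le t$. Its component in $B_t$ is thus a multiple of $a_{i,t}$, and it has no component in later spaces.

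Let $l>t$ with $i\in S_l$. The vector $p_{i,l}-p_{i,t}$ lies in $B_t\oplus\dots\oplus B_{M+1}$ and has norm at most $2\sqrt N$. Its component in $B_t$ is $u_{i,t}-a_{i,t}$. We have
$$\langle p_{i,l}-p_{i,t},q\rangle=\langle p_{i,l}-p_{i,t},z\rangle-(h+\kappa)\langle p_{i,l}-p_{i,t},g\rangle.$$
On $\mathcal G$, the first term is at most $2\kappa\sqrt{N(M+1)}$. In an exact round, the second term vanishes by (ii). In a linearized round $h=0$, so its magnitude is at most $2\kappa N$.

The whole expression is therefore at most $\delta$, so piece $l$ does not exceed piece $t$ at $q$. Hence $\varphi_i(q)=\varphi_i^t(q)$. Since $\varphi_i\ge\varphi_i^t$ everywhere, $g\in\partial\varphi_i(q)$, and the true answer equals the truncated one. Induction on $t$ shows that the two runs agree on $\mathcal G$.

**The error.** By (i), the average of the $p_{i,M+1}$ lies in $B_{M+1}$. Its norm is at most $1$. On $\mathcal G$,
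$$F(\hat f)\ge\frac1N\sum_i\langle p_{i,M+1},\hat f\rangle-(M+1)\delta-\frac\kappa2\ge-\frac{3\kappa}2-(M+1)\delta.$$
The error is always nonnegative, because $f^*$ is a global minimizer. Its expectation is therefore at least
$$(1-\kappa)\Big(\bar b-\frac{3\kappa}2-(M+1)\delta\Big).$$
Let $\kappa\to0$. ∎

## Appendix E: Proof of Theorem V.1

Theorem IV.1 gives the upper bounds. For the lower bounds, we satisfy Lemma V.1 with $\bar b=1/\tau$. The claims about gradients, minimizers and dimension then follow from Appendix D.

**Synchronous schedules.** Set $L_i=1$, $b_i=1/\tau$ and $\rho_1=1$. In each $B_t$, choose a unit vector $e_t$. In a plane of $B_t$ orthogonal to $e_t$, choose unit vectors $\omega_{1,t},\dots,\omega_{N,t}$ with sum zero, for example at the $N$th roots of unity. We define $f^*=\sum_tf_t^*$ as follows.

For a linearized round, including round $M+1$, let
$$\rho_{t+1}=\rho_t,\qquad u_{i,t}=0,\qquad a_{i,t}=-\rho_te_t,\qquad f_t^*=\frac{e_t}{\tau\rho_t}.$$
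For an exact round, put $\beta_t=\rho_t\sqrt{2/\tau_t}$ and let
$$\rho_{t+1}^2=\rho_t^2-\beta_t^2=\rho_t^2\frac{\tau_{t+1}}{\tau_t},$$
$$u_{i,t}=\beta_t\omega_{i,t},\qquad a_{i,t}=\frac{\beta_t}2(\omega_{i,t}-e_t),\qquad f_t^*=\frac{2e_t}{\tau\beta_t}.$$

Condition (i) is immediate. Condition (ii) holds because $\langle\omega_{i,t}-e_t,\omega_{i,t}+e_t\rangle=0$.

For (iii), every $u_{i,s}$ is orthogonal to $f^*$ and $\langle a_{i,t},f^*\rangle=-1/\tau$. Hence $\langle p_{i,t},f^*\rangle=-b_i$. Also,
$$\|p_{i,t}\|^2=1-\rho_t^2+\|a_{i,t}\|^2\le1.$$
Finally, by (1), both kinds of round satisfy
$$\tau^2\|f_t^*\|^2=\frac{\tau_t^2}{\rho_t^2}-\frac{\tau_{t+1}^2}{\rho_{t+1}^2}.$$
The common value of the two sides is $1/\rho_t^2$ in a linearized round and $2\tau_t/\rho_t^2$ in an exact round. Summing over $t$ gives $\|f^*\|=1$.

**Sequential schedules.** Let $v$ minimize (2), and let $\ell_t=\|v(t+1)-v(t)\|_N$. Choose unit vectors $e_t\in B_t$ for $t<M$, and $e_M\in B_{M+1}$. Define
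$$\zeta_{i,t}=\frac{v_i(t+1)-v_i(t)}{\sqrt{\tau\ell_t}}\,e_t,\qquad f^*=\sum_{t=1}^M\sqrt{\frac{\ell_t}\tau}\,e_t,\qquad b_i=\frac{v_i(1)}\tau,$$
with $\zeta_{i,t}=0$ if $\ell_t=0$. Set
$$u_{i,t}=\zeta_{i,t}\ \ (t<M),\qquad u_{i,M}=0,\qquad a_{i_t,t}=0\ \ (t\le M),\qquad a_{i,M+1}=\zeta_{i,M}.$$

Condition (i) holds because $\bar v(t)=1$ for $t\le M$. Condition (ii) holds because $a_{i_t,t}=0$.

For (iii), take $L_i^2=\sum_t\|\zeta_{i,t}\|^2$. Then $\|p_{i,t}\|\le L_i$, and
$$\frac1N\sum_iL_i^2=\|f^*\|^2=\frac1\tau\sum_t\ell_t=1.$$
For $i\in S_t$ we have $v_i(t)\le0$, including when $t=M+1$. Therefore
$$\langle p_{i,t},f^*\rangle=\frac{v_i(t)-v_i(1)}\tau\le-b_i.$$
Since $\bar b=1/\tau$, the proof is complete. ∎

## Appendix F: Proofs of Theorems VI.1 and VI.2

**Theorem VI.1.** Both maps in (1) are increasing, and
$$\sqrt{(x+2)^2+1}\le\sqrt{x^2+1}+2.$$
So moving an exact round ahead of an adjacent linearized round cannot decrease $\tau$. Evaluating (1) on the two extreme orders gives the first claim.

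In the alternating schedule, a linearized round followed by $k$ exact rounds has $\tau_{t+1}\ge2k+1$. It therefore adds at most $1/(2(2k+1))$. The sum of these terms over $0\le k<K$ is at most $\frac12+\frac14\ln(2K)$. ∎

**Theorem VI.2, arbitrary orders.** Take $m(t)$ and $w_t$ from Lemma III.1, and put
$$r(t)=\bar m(t)\mathbf 1-m(t),\qquad\alpha_t=\frac{w_t}N,\qquad A=\sum_t\alpha_t.$$
Then $r(0)=0$, $\|r(t)\|_N\le1$, and $\tau=A+\bar m(M)\le A+1$. We bound $A$ by tracking the third moment $\Psi_t=\frac1N\sum_jr_j(t)^3$.

The increment $D=r(t)-r(t-1)$ equals $(N-1)\alpha_t$ at node $i_t$ and $-\alpha_t$ elsewhere. Hence
$$\|D\|_N^2=(N-1)\alpha_t^2,\qquad\frac1N\sum_jD_j^3=(N-1)(N-2)\alpha_t^3.$$
By the parallelogram law, the midpoint $\mu=\frac12(r(t)+r(t-1))$ satisfies $\|\mu\|_N^2\le1-(N-1)\alpha_t^2/4$. Using $D_j\ge-\alpha_t$, we obtain
$$\begin{aligned}\Psi_t-\Psi_{t-1}&=\frac1N\sum_j\Big(3\mu_j^2D_j+\frac{D_j^3}4\Big)\\&\ge-3\alpha_t+\frac{3(N-1)+(N-1)(N-2)}4\alpha_t^3\\&=-3\alpha_t+\frac{3\alpha_t^3}{c^2}.\end{aligned}$$

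Since $m(M)\ge0$, every $r_j(M)\le\bar m(M)\le1$. Thus $\Psi_M\le\|r(M)\|_N^2\le1$. Summing over $t$ and applying Jensen's inequality gives
$$\frac{A^3}{M^2}\le\sum_t\alpha_t^3\le c^2\Big(A+\frac13\Big).$$
If $A\ge\frac16$, then
$$\Big(A-\frac16\Big)^2\Big(A+\frac13\Big)=A^3-\frac A{12}+\frac1{108}\le A^3,$$
so $A-\frac16\le cM$. This conclusion is trivial if $A<\frac16$. Therefore $\tau\le cM+\frac76$.

**Theorem VI.2, round-robin.** Let $P_i(t)$ be $c$ times the index of the last round, up to $t$, in which node $i$ was read, or zero if there is none. The entries of $P(t)$ are $c(t-j)_+$ for $j=0,\dots,N-1$. Taking positive parts cannot increase variance, so their variance is at most $c^2(N^2-1)/12=1$.

Thus $\tilde m(t)=\bar P(t)\mathbf 1-P(t)$ satisfies $\|\tilde m(t)\|_N\le1$. In round $t$ only the entry $P_{i_t}$ changes, and it increases. For every feasible path in (2), Cauchy–Schwarz and summation by parts give
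$$\sum_t\|v(t)-v(t+1)\|_N\ge\sum_t\langle\tilde m(t)-\tilde m(t-1),v(t)\rangle_N\ge\bar P(M).$$
The last inequality uses $\bar v(t)=1$ and $v_{i_t}(t)\le0$. Finally,
$$\bar P(M)\ge cM-\frac{c(N-1)}2\ge cM-\sqrt3.$$

**Theorem VI.2, general schedules.** Given any schedule, list its readings one at a time, round by round. An algorithm for the original schedule is also an algorithm for this sequential schedule, since exact rounds allow $h=0$. Theorem V.1 and the bound $\tau\le cNK+\frac76$ give the stated lower bound. ∎
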